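# Reading Dependencies from Covariance and Concentration Graphs with the Gaussoid Axioms: coNEXP-Completeness and Doubly Exponential Resolution Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The gaussoid axioms allow conditional independences and dependencies to be read from a concentration graph and a covariance graph. We determine how hard it is to read everything that the two graphs jointly entail. Deciding whether some gaussoid has two given graphs is NEXP-complete. Deciding whether an elementary dependence, or an elementary independence, holds in all gaussoids with these graphs is coNEXP-complete, even when the graphs are those of a regular Gaussian distribution. On $n$ vertices these problems require time $2^{\Omega(n)}$, without any complexity-theoretic assumption. We also construct the graphs of a Gaussian distribution and a dependence that follows from them by the axioms, but whose shortest resolution proof has $2^{2^{\Theta(n)}}$ steps. Hence the known graphical criteria have no efficiently checkable extension that is complete for gaussoids.

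**Keywords:** graphical models; conditional independence; gaussoids; computational complexity

**MSC:** 62H22; 05C90; 68Q17; 03F20

## 1. Introduction

Graphical models are used to read Conditional Independence (CI) statements without computing with the distribution. Let $X=(X_v,\ v\in V)$ be a random vector and let $n=|V|$. The *couple* $(uw\mid S)$ stands for the independence of $X_u$ and $X_w$ given $X_S$. A set $\mathcal L$ of couples is a *relation*.

Two undirected graphs are attached to a relation. The non-edges of the *concentration graph* $G$ are exactly the pairs with $(uw\mid V\setminus uw)\in\mathcal L$. The non-edges of the *covariance graph* $H$ are exactly the pairs with $(uw\mid\emptyset)\in\mathcal L$. The relation of a regular Gaussian distribution satisfies four axioms, which define the *gaussoids* [1]. Every gaussoid has the two global Markov properties [1–3]:

$$\mathbf s(G)\cup\mathcal T(\mathbf s(H))\subseteq\mathcal L. \tag{1}$$

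Here $\mathbf s(G)$ is separation in $G$, and $\mathcal T$ replaces each conditioning set $S$ by $V\setminus Suw$.

The graphs also exclude couples. If exactly one $u$–$w$ path of $G$ avoids $S$, or exactly one $u$–$w$ path of $H$ stays inside $Suw$, then $(uw\mid S)\notin\mathcal L$. This is due to Peña et al. [4] and Peña [5]. Malouche [6] studied the two graphs in tandem. Using such criteria, he showed that equality holds in (1) for every gaussoid in which one of the graphs is a cycle. In general, the left side of (1) is not closed under the axioms, as Boege, Kahle, Kretschmer and Röttger observed [7]. So the two graphs together can entail more than they do separately.

We ask how far the criteria of [6, Section 6] can be improved. Let $\mathrm{Ga}(G,H)$ be the set of gaussoids with concentration graph $G$ and covariance graph $H$. A couple is a *forced dependence* if it belongs to no member of $\mathrm{Ga}(G,H)$, and a *forced independence* if it belongs to all of them. We call $(G,H)$ a *Gaussian pair* if $G$ and $H$ are the two graphs of a regular Gaussian distribution.

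When only one graph is prescribed, the unique-path criterion finds all forced dependencies (Remark 1). For two graphs we prove the following.

- Deciding whether $\mathrm{Ga}(G,H)\ne\emptyset$ is NEXP-complete. Recognizing forced dependencies or forced independences is coNEXP-complete, even for Gaussian pairs. All three problems need time $2^{\Omega(n)}$, even nondeterministically (Theorem 3).
- Some Gaussian pairs have a forced dependence whose resolution proofs from the axioms all have $2^{2^{\Omega(n)}}$ steps. This matches exhaustive case analysis up to the constant in the top exponent (Theorem 4).

The closest earlier bound on proof length that we know is due to Matúš [8], who constructed semigraphoid inferences of length $2^{n-2}-1$. Resolution is the relevant system for gaussoids, because one axiom has a disjunctive conclusion and gaussoids are explored in practice with SAT solvers [9]. Other hardness results concern arbitrary lists of CI statements and classes of distributions. Implication is undecidable for discrete variables [10], coNEXP-hard for binary variables [11], and complete for the universal theory of the reals for Gaussians [12]. These results do not cover the gaussoid axioms or an input consisting only of the two graphs.

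Our basic gadget develops [7, Example 2.15], where a path common to both graphs forces a binary choice. We arrange exponentially many such choices on linearly many vertices. The reduction from succinctly described formulas follows the standard pattern of [13], and Theorem 4 uses a lower bound of Håstad [14].

Section 2 fixes the notation. Section 3 builds a pair of graphs from a system of Boolean rules, and Section 4 relates its gaussoids to the solutions of the system. Section 5 realizes the pair by a Gaussian distribution when the rules can be satisfied by constants. Section 6 proves the lower bounds, and Section 7 discusses their scope.

## 2. Preliminaries

We write unions by juxtaposition and identify an element with its singleton. The symbol $\triangle$ denotes symmetric difference.

### 2.1. Undirected Graphs

For a graph $H$, we write $H[U]$ for the subgraph induced on $U$ and $N_H(u)$ for the set of neighbors of $u$. The set $N_H[U]$ consists of $U$ and all its neighbors. Two vertices are *twins* if they have the same closed neighborhood. A path through a vertex can be rerouted through its twin. To *join* two sets is to add all edges between them.

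### 2.2. Relations and Gaussoids

Fix a relation $\mathcal L$. For distinct $u,w$ and any $R\subseteq V$, write $u\perp_R w$ if $(uw\mid R\setminus uw)\in\mathcal L$. This is symmetric in $u$ and $w$. The relation is a *gaussoid* if, for all distinct $u,w,c$ and all $R$,

$$u\perp_R w\ \text{ and }\ u\perp_R c\quad\Longrightarrow\quad u\perp_{R\triangle c}w, \tag{2}$$

$$u\perp_R w\ \text{ and }\ u\perp_{R\triangle c}w\quad\Longrightarrow\quad u\perp_R c\ \text{ or }\ w\perp_R c. \tag{3}$$

This is the usual definition in compact form. Rule (2) is composition when $R\cap wc=\emptyset$, intersection when $wc\subseteq R$, and the semigraphoid axiom otherwise. Rule (3) with $u,w\notin R$ is weak transitivity, and its other instances follow from this case by (2). Both rules are preserved by the duality $R\mapsto V\setminus R$.

Put $F_u(R)=\{w: u\perp_R w\}$. If $c\in F_u(R)$, then (2) gives $F_u(R\triangle c)=F_u(R)$. Hence, in a gaussoid,

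$$R\triangle R'\subseteq u\cup F_u(R)\quad\Longrightarrow\quad F_u(R')=F_u(R). \tag{4}$$

We abbreviate $\mathcal H=\mathcal T(\mathbf s(H))$ and $\mathcal G=\mathbf s(G)$, and write $\perp^H$ and $\perp^G$ for their statements:

- $u\perp^H_R w$ means that no $u$–$w$ path of $H$ has its interior in $R$;
- $u\perp^G_R w$ means that no $u$–$w$ path of $G$ has its interior in $V\setminus R$.

Each of $\mathcal H$ and $\mathcal G$ is a gaussoid [1]. We call their statements *graphical*.

**Remark 1.** Suppose that only $H$ is prescribed. Then $(uw\mid S)$ is absent from all gaussoids with covariance graph $H$ if and only if $H[Suw]$ contains exactly one $u$–$w$ path. Sufficiency is proved in [5]. If there is no path, the couple lies in $\mathcal H$.

If there are two paths, choose signs on the edges so that the conditional covariance has opposite signs at two positive definite matrices, each supported off the diagonal on one of the paths. The positive definite matrices with graph $H$ and these signs form a convex set whose closure contains both matrices. So the conditional covariance vanishes somewhere in this set.

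## 3. Rule Systems and Their Graphs

### 3.1. Rule Systems

Let $\Omega$ be a finite set with a distinguished element $\ast$. A *point* is a subset of $\Omega$ containing $\ast$.

**Definition 1.** A *rule system* is a simple bipartite graph $\Delta$, whose nodes are called *rows* $p$ and *columns* $q$, with the following data.

- Each edge $e=pq$ has a sign and a permutation $\pi_e$ of $\Omega$ fixing $\ast$.
- Each column $q$ has two sets $I_q,J_q\subseteq\Omega\setminus\ast$.
- One row $p_0$ and one column $q_0$ are isolated. Every other column has degree at least two.

A *solution* assigns to each row a Boolean function $f_p$ on points such that, for every $q\ne q_0$,

$$\bigvee_{e=pq}\pm f_p(\pi_e^{-1}\eta)\qquad\text{for all points }\eta\text{ with }I_q\subseteq\eta\subseteq\Omega\setminus J_q. \tag{5}$$

The literal belonging to $e$ is negated when $e$ is negative.

We restate this in a form that treats rows and columns alike. A *site* is a pair $(v,\xi)$ of a node and a point. A *link over* $e=pq$ is a pair of sites $\{(p,\xi),(q,\pi_e\xi)\}$. An *allocation* declares at least one end of each link to *hold* it. It is *exact* if each link has only one holder.

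A *test* $\tau$ at a node $v$ consists of a set $E_\tau$ of at least two edges at $v$ and two sets $I_\tau,J_\tau\subseteq\Omega\setminus\ast$. It *fails* at $(v,\xi)$ if $I_\tau\subseteq\xi\subseteq\Omega\setminus J_\tau$ and $(v,\xi)$ holds its links over all edges of $E_\tau$. We use the following tests:

- at each row, one test for each pair consisting of a positive and a negative edge, with $I_\tau=J_\tau=\emptyset$;
- at each column $q\neq q_0$, one test consisting of all edges at $q$, with $I_\tau=I_q$ and $J_\tau=J_q$.

An allocation is *valid* if no test fails at any site.

**Lemma 1.**

i. *Given any functions $f_p$, let each link be held by its row end if its literal is true, and by its column end otherwise. In this exact allocation no row test fails, and a test fails at $(q,\eta)$ only if (5) is violated at $\eta$.*

ii. *Given a valid allocation, let $f_p(\xi)$ be true exactly when $(p,\xi)$ holds no link over a negative edge. Then $(f_p)$ is a solution.*

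**Proof.** Part (i) is immediate. For (ii), take $q$ and $\eta$ as in (5). Some link at $(q,\eta)$ is not held by that site, so it is held by its row end $(p,\xi)$. If its edge is negative, then $f_p(\xi)$ is false. If its edge is positive, the row tests show that $f_p(\xi)$ is true. In both cases the literal is true. □

### 3.2. The Two Graphs

The *$H$-units* are the rows and the tests at columns. The *$G$-units* are the columns and the tests at rows. The set $V$ is the disjoint union of the following sets.

- For each node $v$, a set $Z_v$ consisting of a *head* $h_v$ and two-element sets $P_{v,i}$, $i\in\Omega$. We put $P_v(\xi)=\bigcup_{i\in\xi}P_{v,i}$ and $P_v=P_v(\Omega)$.
- For each test $\tau$, a singleton $Z_\tau=\{t_\tau\}$.
- For each $H$-unit $\alpha$ and $G$-unit $\beta$, a set $C_{\alpha\beta}$ of *gates*. It is a single vertex $c_e$ if $\alpha\beta=e$ is an edge of $\Delta$, and it has two elements otherwise.

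**Definition 2.** In $H$, the set $Z_\alpha$ is a clique for each $H$-unit $\alpha$. All vertices outside these sets form one more clique, the *core* of $H$. The remaining edges are as follows.

a. For each $H$-unit $\alpha$ and $G$-unit $\beta$, join $C_{\alpha\beta}$ to $Z_\alpha$, with one exception. If $\beta$ is a test at the row $\alpha$, join $C_{\alpha\beta}$ only to $P_\alpha(J_\beta)$.

b. For each edge $e=pq$, join $P_{p,i}$ to $P_{q,\pi_e(i)}$ for all $i$, and join $h_p$ to $P_{q,\ast}$.

c. For each test $\tau$ at a column $q$, join $t_\tau$ to $h_q$, to $P_q(I_\tau)$, and to the gates $c_e$ with $e\in E_\tau$.

The graph $G$ is defined in the same way, exchanging rows with columns, $H$-units with $G$-units, and $\pi_e$ with $\pi_e^{-1}$.

Until the end of Section 4 we use only the general definition of a test. Every argument therefore has a dual, obtained by these exchanges together with $R\mapsto V\setminus R$.

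The sets $P_{v,i}$ and the two-element gate sets are called *twin pairs*, since their two vertices are twins in both graphs. In $H$, the head $h_p$ of a row is also a twin of the vertices of $P_{p,\ast}$.

Let $\Gamma_\alpha$ be the set of gates joined in $H$ to all of $Z_\alpha$. Define $\Gamma_\beta$ likewise in $G$. Then

$$\Gamma_\alpha\cap\Gamma_\beta=\{c_e\}\ \text{ if }\alpha\beta=e\text{ is an edge of }\Delta,\qquad |\Gamma_\alpha\cap\Gamma_\beta|\ge2\ \text{ otherwise}. \tag{6}$$

Indeed, the intersection contains $C_{\alpha\beta}$ unless one unit is a test $\tau$ at the other. In that case it contains every $c_e$ with $e\in E_\tau$.

**Lemma 2.** *Let $S=R\setminus uw$.*

i. *If $u\perp^H_Rw$, then for some $H$-unit $\alpha$ the set $Z_\alpha\cap Suw$ is a component of $H[Suw]$ containing $u$ or $w$. In particular, $\Gamma_\alpha\cap R=\emptyset$.*

ii. *If $u\perp^G_Rw$, then for some $G$-unit $\beta$ the set $Z_\beta\setminus S$ is a component of $G[V\setminus S]$ containing $u$ or $w$. In particular, $\Gamma_\beta\subseteq R$.*

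iii. *A statement of $\mathcal H$ and a statement of $\mathcal G$ never hold at the same $R$.*

**Proof.** In (i), one of the components containing $u$ and $w$ misses the core. The sets $Z_\alpha$ are cliques with no edges between them, so this component has the stated form. Part (ii) is dual, and (iii) follows from (6). □

**Lemma 3.** *Let $e=pq$, $u\in Z_p$, $w\in Z_q$ and $S\subseteq V\setminus uw$. Suppose that $H$ has no edge between $Z_p\cap Su$ and $Z_q\cap Sw$, and that $G$ has no edge between $Z_p\setminus S$ and $Z_q\setminus S$. Then $u=h_p$ and $w=h_q$. Moreover, there is a point $\xi$ with $P_p\cap S=P_p(\xi)$ and $P_q\setminus S=P_q(\pi_e\xi)$.*

**Proof.** Let $\xi$ consist of those $i$ for which $P_{p,i}$ meets $Su$, together with $\ast$ if $h_p\in Su$. Let $\eta$ consist of those $i$ for which $P_{q,i}\not\subseteq S$, together with $\ast$ if $h_q\notin S$. The hypotheses give

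$$P_q(\pi_e\xi)\cap Sw=\emptyset\qquad\text{and}\qquad P_p(\pi_e^{-1}\eta)\subseteq S.$$

Thus $\pi_e\xi\subseteq\eta$ and $\pi_e^{-1}\eta\subseteq\xi$, so $\eta=\pi_e\xi$. If $u\in P_p$, then $u\in P_p(\xi)\subseteq S$, which is false. If $w\in P_q$, then $w\in P_q(\eta)$, although this set misses $Sw$. Hence $u$ and $w$ are the heads, $\ast\in\xi$, and the two equalities follow. □

## 4. Ability of the Two Graphs to Represent a Rule System

Put $R_{p,\xi}=P_p(\xi)$ for a row site and $R_{q,\eta}=V\setminus P_q(\eta)$ for a column site. For an edge $e$ at $v$, let $\kappa(v,\xi,e)$ be the couple expressing $h_v\perp_{R_{v,\xi}}c_e$.

**Theorem 1.** *Let $(G,H)$ be the pair of graphs of a rule system.*

i. *Let $\mathcal L\in\mathrm{Ga}(G,H)$. Let $(v,\xi)$ hold its link over $e$ exactly when $\kappa(v,\xi,e)\in\mathcal L$. This is a valid allocation.*

ii. *Every valid exact allocation arises in this way from some $\mathcal L\in\mathrm{Ga}(G,H)$.*

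We first construct the relation needed for (ii) and prove two lemmas about it. For a row site, put $D(p,\xi)=N_H[P_p(\xi)]\setminus h_p$. Explicitly,

$$D(p,\xi)=P_p\ \cup\ \Gamma_p\ \cup\bigcup_{e=pq}P_q(\pi_e\xi)\ \cup\bigcup_{\tau\text{ at }p,\ J_\tau\cap\xi\neq\emptyset}C_{p\tau}. \tag{7}$$

Fix an exact allocation $O$, not necessarily valid. The *lock* $\Lambda(p,\xi)$ is obtained from $D(p,\xi)$ by deleting $c_e$ and $P_q(\pi_e\xi)$ for each edge $e=pq$ over which $(p,\xi)$ holds its link. Define $D(q,\eta)$ and $\Lambda(q,\eta)$ dually.

We say that $h_p$ is *released at $R$* if $\Lambda(p,\xi)\cap R=P_p(\xi)$ for some point $\xi$. Dually, $h_q$ is released at $R$ if $\Lambda(q,\eta)\setminus R=P_q(\eta)$ for some point $\eta$. Since the lock contains $P_v$, the site of a released head is determined by $R$ alone.

A lock contains no head. It consists of whole twin pairs and of the gates $c_e$ of the links that the site does not hold. When the head is released at $R$, each twin pair in its lock lies inside $R$ or outside $R$.

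Define $\mathcal L_O$ as follows. The statement $u\perp_Rw$ holds if it is graphical, or if one of $u,w$ is a head released at $R$ and the other lies outside its lock. This depends only on $R\setminus uw$, so it defines a relation. In the next two lemmas, $\perp$ refers to $\mathcal L_O$.

**Lemma 4.** *Let $h$ be a head released at $R$, with lock $\Lambda$.*

i. *We have $h\perp_Rk$ if and only if $k\notin\Lambda$.*

ii. *Suppose that no test fails at the site of $h$, and let $u,w\ne h$. Then replacing $R$ by $R\triangle h$ changes none of the statements $u\perp_R^Hw$, $u\perp_R^Gw$ and $u\perp_Rw$.*

**Proof.** By duality, let $h=h_p$, with site $(p,\xi)$.

(i) One direction is the definition. Let $k\in\Lambda$. Since $k$ is not a head, it suffices to show that $h\perp_Rk$ is not graphical. In $H$, the vertex $k$ is adjacent to $h$ or to a vertex of $P_p(\xi)\subseteq R\cap N_H(h)$. In $G$, both vertices lie in the core unless $k\in P_q$ for an edge $e=pq$ whose link is not held. In that case $h,c_e,k$ is a path of $G$, and $c_e\notin R$.

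(ii) A path of $H$ through $h$ can be rerouted through $P_{p,\ast}\subseteq R$.

In $G$, the neighbors of $h$ are the other core vertices and the vertices $t_\tau$ for tests $\tau$ at $p$. Since $\tau$ does not fail, $t_\tau$ has a neighbor in $\Lambda\setminus R$ that lies in the core of $G$. According to the reason why $\tau$ does not fail, we may take:

- a vertex of $P_{p,i}$ with $i\in I_\tau\setminus\xi$;
- a vertex of $C_{p\tau}$, if $J_\tau\cap\xi\ne\emptyset$;
- a gate $c_e$ with $e\in E_\tau$ whose link is not held.

So a path of $G$ through $h$ can be rerouted through at most two such vertices. Finally, $h$ lies in no lock, so the release of other heads is unaffected. □

**Lemma 5.** *For every exact allocation $O$, the following hold.*

i. *The graphs of $\mathcal L_O$ are $G$ and $H$. Moreover, $\kappa(v,\xi,e)\in\mathcal L_O$ exactly when $(v,\xi)$ holds its link over $e$.*

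ii. *Rule (2) holds for $(u,w,c,R)$, unless $w$ or $c$ is a head released at $R$ and a test fails at its site.*

iii. *Rule (3) always holds.*

**Proof.** (i) At $R=\emptyset$ no statement of $\mathcal G$ holds, by Lemma 2. No head is released there either, since a row needs $P_{p,\ast}\subseteq R$ and a column needs $C_{p_0q}\subseteq R$. So the covariance graph is $H$, and dually the concentration graph is $G$. The head $h_v$ is released at $R_{v,\xi}$, so Lemma 4(i) gives the second claim.

(ii) Assume $u\perp_Rw$ and $u\perp_Rc$, and that the stated exception does not occur. If $u$ is released at $R$, then $w$ and $c$ lie outside its lock by Lemma 4(i). Thus $u$ is released at $R\triangle c$ with the same lock, and the conclusion holds. If $c$ is released at $R$, the conclusion follows from Lemma 4(ii).

Otherwise $u\perp_Rc$ is graphical, and by duality we may assume $u\perp_R^Hc$. If also $u\perp^H_Rw$, apply (2) in $\mathcal H$. If not, Lemma 2(iii) shows that $u\perp_Rw$ is not graphical. Hence $w$ is released at $R$, with a lock $\Lambda$ not containing $u$.

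By Lemma 4(ii), $u\perp^H c$ holds at both $R$ and $R\triangle w$. Rule (3) in $\mathcal H$ then gives $c\perp^H_Rw$. So $c\notin\Lambda$ by Lemma 4(i). Therefore $w$ is released at $R\triangle c$ with the same lock, and $u\perp_{R\triangle c}w$.

(iii) Assume that $u\perp w$ holds at $R$ and at $R'=R\triangle c$. The desired conclusion is the same for $R$ and $R'$. If one graph accounts for both statements, we apply (3) in $\mathcal H$ or $\mathcal G$. Assume that this is not so.

*Case 1: both statements are graphical.* Statements of $\mathcal H$ pass to subsets of $R$, and statements of $\mathcal G$ pass to supersets. So we may assume $c\notin R$, $u\perp^H_Rw$ and $u\perp^G_{Rc}w$. The units given by Lemma 2 satisfy $\Gamma_\alpha\cap\Gamma_\beta\subseteq\{c\}$. By (6), they form an edge $e=pq$, and $c=c_e$.

We may assume $u\in Z_p$ and $w\in Z_q$. Lemma 3, with $S=R\setminus uw$, gives $u=h_p$, $w=h_q$ and a link $\{(p,\xi),(q,\pi_e\xi)\}$. Since $P_p(\xi)h_p$ is a component of $H[Suw]$, the head $h_p$ is released at $R$. Dually, $h_q$ is released at $Rc$. One of the two sites holds the link, and its lock omits $c$. This is the conclusion.

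*Case 2: one statement comes from a released head.* By symmetry and duality, let $u=h_p$ be released at $R$, with lock $\Lambda=\Lambda(p,\xi)$ and $w\notin\Lambda$. We are done if $c\notin\Lambda$, so let $c\in\Lambda$. Then $u$ is not released at $R'$. Hence the statement at $R'$ is graphical, or $w$ is released at $R'$.

Suppose first that $c$ belongs to a twin pair. Its twin lies in $\Lambda$, on the same side of $R$ as $c$. By rerouting through this twin, a graphical statement at $R'$ would hold at $R$ in the same graph, which we have excluded. So $w$ is released at $R'$. Since $R'$ splits the twin pair, $c$ is outside the lock of $w$, as required.

It remains to treat $c=c_e$, where $e=pq$ and $(p,\xi)$ does not hold its link over $e$. Then $c\notin R$, $R'=Rc$, and

$$P_q(\pi_e\xi)\cap R'w=\emptyset. \tag{8}$$

The statement at $R'$ is not in $\mathcal H$, since it would pass to $R$.

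Suppose that it is in $\mathcal G$. The component $Z_\beta\setminus S$ of Lemma 2(ii), with $S=R'\setminus uw$, contains $w$ and has no edge to $h_p$. It has an edge to $c_e$, because $u\perp^G w$ does not hold at $R$. The only $G$-units adjacent to $c_e$ are $q$ and tests at $p$, and these tests are adjacent to $h_p$. So $\beta=q$. By (8), Lemma 3 applies. It shows that $w=h_q$ and that the component is $P_q(\pi_e\xi)h_q$. Hence $w$ is released at $R'$.

Thus $w$ is released at $R'$ in either case. Suppose that its lock contains $c_e$. Then $w=h_q$, and its site $(q,\eta)$ does not hold its link over $e$. This gives $P_p(\pi_e^{-1}\eta)\subseteq R'$, so $\eta\subseteq\pi_e\xi$. The reverse inclusion follows from (8). The two sites therefore form a link with no holder, a contradiction. So $c$ is outside the lock of $w$, as required. □

**Proof of Theorem 1.** Part (ii) follows from Lemma 5. For (i), let $\mathcal L\in\mathrm{Ga}(G,H)$ and write $F(v,\xi)=F_{h_v}(R_{v,\xi})$. By (1), $F(v,\xi)$ contains every vertex outside $D(v,\xi)h_v$. By (4),

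$$F_{h_p}(R)=F(p,\xi)\qquad\text{whenever }D(p,\xi)\cap R=P_p(\xi),$$

and dually for columns.

Consider a link $\{(p,\xi),(q,\eta)\}$ over $e$. By (7), $D(p,\xi)\cap D(q,\eta)=P_p(\xi)\cup P_q(\eta)\cup c_e$. So there is a set $R$ with

$$D(p,\xi)\cap R=P_p(\xi),\qquad D(q,\eta)\setminus R=P_q(\eta)\cup c_e.$$

Then $F_{h_p}(R)=F(p,\xi)$ contains $h_q$, and $F_{h_q}(Rc_e)=F(q,\eta)$ contains $h_p$. Rule (3) gives $c_e\in F(p,\xi)$ or $c_e\in F(q,\eta)$. Thus every link has a holder.

Suppose that a test $\tau$ fails, by duality at a row site $(p,\xi)$. Put $t=t_\tau$ and $R=P_p(\xi)\cup N_G(t)$. We compare $R$ with $R_{p,\xi}$:

- the vertices of $P_p(I_\tau)$ already lie in $P_p(\xi)$;
- the gates $c_e$ with $e\in E_\tau$ lie in $F(p,\xi)$, because their links are held;
- the vertex $t$ and all sets $C_{\alpha\tau}$ avoid $D(p,\xi)$, because $J_\tau\cap\xi=\emptyset$, so they too lie in $F(p,\xi)$.

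Hence (4) gives $h_p\perp_Rt$. On the other hand, $V\setminus R\subseteq t\cup F_t(V)$, so $F_t(R)=F_t(V)$. Therefore $h_p\perp_Vt$. This is impossible, because $h_pt$ is an edge of $G$. □

## 5. Gaussian Distributions with the Given Graphs

**Theorem 2.** *Suppose that constant truth values can be assigned to the rows so that every column other than $q_0$ has a true literal. Then the pair $(G,H)$ of the rule system is a Gaussian pair.*

**Proof.** Partition $V$ into the set $A$ of vertices of $H$-units, the set $B$ of vertices of $G$-units, and the set $C$ of gates.

*Step 1: rows of the covariance matrix and columns of its inverse.* We construct $\Sigma_{A,V}$ and $K_{V,B}$, vanishing on the non-edges of $H$ and $G$ respectively. We require that $\Sigma_{AA}$ and $K_{BB}$ be positive definite and that $\Sigma_{A,V}K_{V,B}=0$. With blocks indexed by units, the last condition reads

$$\Sigma_{\alpha\alpha}K_{\alpha\beta}+\Sigma_{\alpha\beta}K_{\beta\beta}+\Sigma_{\alpha C}K_{C\beta}=0. \tag{9}$$

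For an edge $e$, put $(a_e,b_e,s_e,k_e)=(-1,-1,1,2)$ if its literal is true, and $(-2,\frac12,3,\frac12)$ otherwise. In both cases

$$s_e=-1-2a_e,\qquad k_e=1-b_e,\qquad s_ek_e=-a_e-b_e.$$

Let $\bar k_q$ be the mean of $k_e$ over the edges at $q$, with $\bar k_{q_0}=1$. By hypothesis, $\bar k_q>\frac12$.

Order each $Z_v$ as the head, the first vertices of its pairs, and the second vertices of its pairs. In $\mathbb R^\Omega$, let $\mathbf 1$ be the all-ones vector, $\mathbf e$ the unit vector at $\ast$, and $\chi_q$ the indicator vector of $I_q$. Put $Q=\mathrm{Id}-\mathbf e\mathbf e^{T}$ and

$$\Sigma_{pp}=\begin{pmatrix}2&\mathbf 1^T&0\\ \mathbf 1&Q+\mathbf 1\mathbf 1^T&0\\0&0&\mathrm{Id}\end{pmatrix},\qquad 
K_{qq}=\begin{pmatrix}\bar k_q+|I_q|&\mathbf 1^T&\chi_q^T\\ \mathbf 1&Q+2\,\mathbf 1\mathbf 1^T&0\\ \chi_q&0&\mathrm{Id}\end{pmatrix}.$$

The middle blocks are positive definite and map $\mathbf e$ to $\mathbf 1$ and $2\cdot\mathbf 1$, respectively. So the Schur complements at the heads are $1$ and $\bar k_q-\frac12$, and both matrices are positive definite.

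For $e=pq$, let $\Pi$ be the permutation matrix with ones at the positions $(i,\pi_e(i))$. It commutes with $Q$. Put

$$\Sigma_{pq}=\begin{pmatrix}0&a_e\mathbf e^T&0\\0&-\Pi&0\\0&0&0\end{pmatrix},\quad 
K_{pq}=\begin{pmatrix}0&0&0\\ b_e\mathbf e&\Pi&0\\0&0&0\end{pmatrix},\quad
\Sigma_{p,c_e}=\begin{pmatrix}s_e\\ \mathbf 1\\0\end{pmatrix},\quad K_{c_e,q}=(k_e,\mathbf 1^T,0).$$

Then

$$\Sigma_{pp}K_{pq}+\Sigma_{pq}K_{qq}=\begin{pmatrix}a_e+b_e&(1+2a_e)\mathbf 1^T&0\\(b_e-1)\mathbf 1&-\mathbf 1\mathbf 1^T&0\\0&0&0\end{pmatrix}=-\Sigma_{p,c_e}K_{c_e,q},$$

which is (9) for the edge $pq$.

For a test $\tau$ at a row $p$, put $K_{\tau\tau}=K_{h_p,\tau}=1$ and $K_{c_e,\tau}=-\frac12$ for $e\in E_\tau$. One of its two literals is true and the other is false, so the two values $s_e$ have mean $2$. These entries therefore contribute zero to (9) for $(p,\tau)$.

For the test $\tau$ at a column $q$, put $\Sigma_{\tau\tau}=1$, $\Sigma_{\tau q}=(1,0,-\chi_q^T)$, and $\Sigma_{\tau,c_e}=-1/|E_\tau|$ for $e\in E_\tau$. Since $\Sigma_{\tau q}K_{qq}=(\bar k_q,\mathbf 1^T,0)$, these entries contribute zero to (9) for $(\tau,q)$.

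Each two-element set $C_{\alpha\beta}$ occurs only in the equation for $(\alpha,\beta)$. If both units are tests, this equation is scalar, and we choose four nonzero entries that satisfy it. Otherwise its other terms already sum to zero. We then take

$$\Sigma_{\alpha,C_{\alpha\beta}}=x\,(1,1),\qquad K_{C_{\alpha\beta},\beta}=(1,-1)^Ty^T,$$

with vectors $x,y$ that are generic subject to the required zeros. This proves (9) in all cases.

*Step 2: completion.* Let $W$ be a positive definite matrix indexed by $C$. Take independent centered Gaussian vectors $X_A,Y,Y'$ with covariance matrices $\Sigma_{AA},W,K_{BB}^{-1}$, and put

$$X_C=\Sigma_{CA}\Sigma_{AA}^{-1}X_A+Y,\qquad X_B=-K_{BB}^{-1}(K_{BA}X_A+K_{BC}X_C)+Y'.$$

This vector is regular. Its concentration matrix $K$ has the prescribed columns, and by (9) its covariance matrix $\Sigma$ has the prescribed rows. Every non-edge of $H$ meets $A$ and every non-edge of $G$ meets $B$. So all required zeros are present.

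On the core $B\cup C$ of $H$, an entry $\Sigma_{uw}$ equals $m_uWm_w^T$ plus a term independent of $W$. Here $m_u$ is a unit row vector for $u\in C$, and a row of $-K_{BB}^{-1}K_{BC}$ for $u\in B$. The generic vectors $y$ at the gates $C_{p_0\beta}$ make every $m_u$ nonzero. Hence these entries are all nonzero for generic $W$. The same argument applies to $K$ on $A\cup C$, using $W^{-1}$, the columns of $\Sigma_{CA}\Sigma_{AA}^{-1}$ and the gates $C_{\alpha q_0}$.

*Step 3: mixing the pairs.* Partition $V$ into the sets $P_{v,i}$ and singletons. By Steps 1 and 2, a block of $\Sigma$ between two different classes is nonzero exactly when they are joined in $H$. The same holds for $K$ and $G$. Apply a separate generic invertible linear map to each vector $X_{P_{v,i}}$. Zero blocks stay zero, and all entries of nonzero blocks become nonzero. The resulting distribution has graphs exactly $G$ and $H$. □

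## 6. Lower Bounds for Graphical Criteria

**Theorem 3.** *Let the input contain two graphs $G,H$ on the same $n$ vertices.*

i. *Deciding whether $\mathrm{Ga}(G,H)\neq\emptyset$ is NEXP-complete.*

ii. *Deciding whether a given couple is a forced dependence is coNEXP-complete. So is deciding whether it is a forced independence. Both problems remain coNEXP-hard on Gaussian pairs.*

iii. *There is an $\varepsilon>0$ such that, for each of these three problems, neither the positive nor the negative instances can be recognized in nondeterministic time $O(2^{\varepsilon n})$. For the problems in (ii), this holds even if the algorithm need only be correct on Gaussian pairs.*

The proof requires an encoding of exponentially large formulas by rule systems.

**Definition 3.** Fix $k\ge2$. A family $(\Phi_x)$ of $k$-CNF formulas, indexed by nonempty binary words $x$, is *explicit* if the following hold.

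- The variables are named by nonempty binary words.
- For a constant $d$, the clauses of $\Phi_x$ are indexed by the words $\gamma\in\{0,1\}^{d|x|}$. Repeated clauses and literals are allowed.
- The $j$th literal of clause $\gamma$ is computable from $x$ and $\gamma$ in space $O(|x|)$, output included.

**Lemma 6.** *For an explicit family, one can compute from $x$ in polynomial time two pairs $(G_x,H_x)$ and $(G_x^+,H_x^+)$ on $O(|x|)$ vertices, and two couples $\kappa_x,\kappa_x'$, with the following properties.*

i. *$\mathrm{Ga}(G_x,H_x)\ne\emptyset$ if and only if $\Phi_x$ is satisfiable.*

ii. *$(G_x^+,H_x^+)$ is a Gaussian pair.*

iii. *If $\Phi_x$ is satisfiable, some member of $\mathrm{Ga}(G_x^+,H_x^+)$ contains $\kappa_x$ and omits $\kappa_x'$. Otherwise every member omits $\kappa_x$ and contains $\kappa_x'$.*

**Proof.** Fix a deterministic machine computing the literals, with alphabet $\mathcal A$ and a circular tape of length $m=O(|x|)$. We write the tape starting from the scanned cell and pad words with blanks. The machine has distinct start states $s_1,\dots,s_k$ and halting states $\mathrm{pos}$ and $\mathrm{neg}$. From $(s_j,x\#\gamma)$ it reaches $(\mathrm{pos},z)$ or $(\mathrm{neg},z)$, according as the $j$th literal of clause $\gamma$ is $z$ or $\neg z$. By adding a parity bit to the non-halting states, we arrange that every move changes the state.

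Let $\Omega=\{\ast\}\cup(\mathbb Z_m\times\mathcal A)$. A word $y\in\mathcal A^m$ has the point $\xi_y=\{\ast\}\cup\{(i,y_i):i\in\mathbb Z_m\}$. Conversely, any point $\xi$ gives a word $\langle\xi\rangle$. Its $i$th letter is $a$ if $\xi\cap(i\times\mathcal A)=\{(i,a)\}$, and is $0$ if this intersection is not a singleton.

Apart from $p_0$ and $q_0$, the rows are the states and the columns are the following rules.

- **(R1)** For each transition from state $s$ reading $a$ to state $s'$ writing $b$, require $\neg f_s(\eta)\vee f_{s'}(\sigma\eta)$ whenever $\eta\cap(1\times\mathcal A)=\{(1,a)\}$. Here $\sigma$ exchanges $(1,a)$ with $(1,b)$ and then rotates the positions according to the move.
- **(R2)** Require $\neg f_{\mathrm{pos}}(\eta)\vee\neg f_{\mathrm{neg}}(\eta)$ for all $\eta$.
- **(R3)** Require $\bigvee_j f_{s_j}(\eta)$ whenever $\eta$ agrees with $\xi_{x\#\gamma}$ outside the positions reserved for $\gamma$, and uses no letters other than $0,1$ in those positions.

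All these conditions have the form (5). The graph $\Delta$ does not depend on $x$, so the resulting pair $(G_x,H_x)$ has $O(|x|)$ vertices.

Given a solution, assign to $z$ the value $f_{\mathrm{pos}}(\xi_z)$. For each $\gamma$, rule (R3) makes some $f_{s_j}(\xi_{x\#\gamma})$ true. Rule (R1) carries this value to the halting configuration. Together with (R2), this shows that the $j$th literal is true. So $\Phi_x$ is satisfied.

Conversely, let $\omega$ be any truth assignment, extended to all words of $\mathcal A^m$. Define

$$f_s(\xi)\text{ is true}\iff\text{the machine started at }(s,\langle\xi\rangle)\text{ halts with a literal true under }\omega. \tag{10}$$

Then (R1) and (R2) hold at all points. Rule (R3) holds at $\eta$ if $\omega$ satisfies the clause named in $\langle\eta\rangle$. Lemma 1 and Theorem 1 now give (i).

For the second pair, add a new variable $z_0$ to every clause and name it by the blank tape. To do so, add a start state $s_0$ to (R3). From $s_0$ the machine erases its input, using only new states, and halts in $\mathrm{pos}$. Assign true to the new states and to $\mathrm{pos}$, and false to all other rows. Every rule then has a true literal, so Theorem 2 gives (ii).

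The row $\mathrm{pos}$ has exactly one negative edge $e$, which leads to the column $q$ of (R2). Put

$$\kappa_x=\kappa(\mathrm{pos},\xi_{z_0},e),\qquad \kappa_x'=\kappa(q,\xi_{z_0},e).$$

If $\Phi_x$ is satisfiable, use (10) with a satisfying assignment in which $z_0$ is false. This link is then held only by its row end, and Theorem 1(ii) gives the required gaussoid. If $\Phi_x$ is unsatisfiable, every solution makes $f_{\mathrm{pos}}(\xi_{z_0})$ true. By Lemma 1(ii), the row end holds this link in no valid allocation. Theorem 1(i) completes the proof. □

**Proof of Theorem 3.** A relation has at most $n^22^n$ couples. It can be guessed and checked in time $2^{O(n)}$, which gives membership in the stated classes.

Let $L\in\mathrm{NTIME}(2^{O(|x|)})$, and consider the Cook–Levin tableau formulas of a one-tape machine for $L$. Their clauses have bounded width. Each clause is specified by a time, a tape position and one of finitely many types, so the family is explicit. Lemma 6 reduces $L$ to the problem in (i), and the complement of $L$ to each problem in (ii), with $n=O(|x|)$. By padding, $L$ can be chosen NEXP-complete. This proves (i) and (ii).

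The nondeterministic time hierarchy theorem [15] gives such an $L$ outside $\mathrm{NTIME}(2^{|x|})$. Direct diagonalization gives such an $L$ whose complement is outside this class. Since $n=O(|x|)$, applying the reductions to these two languages proves (iii) for small enough $\varepsilon$. □

We turn to the length of proofs. Introduce one Boolean variable for each couple, and take the following initial clauses:

- all instances of (2) and (3);
- the unit clauses asserting the couples of $\mathcal G\cup\mathcal H$;
- the unit clauses denying $(uw\mid\emptyset)$ for edges $uw$ of $H$, and $(uw\mid V\setminus uw)$ for edges $uw$ of $G$.

A *resolution proof of the dependence* $\kappa$ is a resolution refutation of these clauses together with the unit clause $\kappa$. By exhaustive case analysis, every forced dependence has such a proof with $2^{2^{O(n)}}$ steps.

**Theorem 4.** *There is an $\varepsilon>0$ such that, for infinitely many $n$, some Gaussian pair on $n$ vertices has a forced dependence all of whose resolution proofs have at least $2^{2^{\varepsilon n}}$ steps.*

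We use the following published result. For odd $N$, the Tseitin formula $\mathrm{Ts}_N$ has one variable for each edge of the $N\times N$ torus. It states that the four variables at each vertex have odd sum, and it is an unsatisfiable 4-CNF formula. Håstad [14] proved that for every depth $d$ there is a $\delta>0$ such that, for all large odd $N$, every depth-$d$ Frege refutation of $\mathrm{Ts}_N$ has size at least $2^{N^\delta}$. See also [16].

**Proof of Theorem 4.** The family $\Phi_x=\mathrm{Ts}_N$ with $N=2^{|x|}+1$ is explicit. By Lemma 6, $\kappa_x$ is a forced dependence of the Gaussian pair $(G_x^+,H_x^+)$, which has $n=O(|x|)$ vertices. Suppose that it has a resolution proof with $\ell$ steps.

Let $\omega$ be an arbitrary assignment to the variables of $\mathrm{Ts}_N$. Set all other words, including $z_0$, to false. Formula (10) and Lemma 1(i) give an exact allocation $O(\omega)$, and hence a relation $\mathcal L_{O(\omega)}$.

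The holder of each link depends on at most one variable of $\omega$. Membership of a given couple in $\mathcal L_{O(\omega)}$ depends only on the links at two or fewer sites, and these sites are determined by the couple. Since $\Delta$ is fixed, membership is expressed by a formula of bounded size in the variables of $\mathrm{Ts}_N$. Substitute these formulas into the resolution proof.

By Lemma 5, all initial unit clauses, including $\kappa_x$, become tautologies. So do all instances of (3). The only test that can fail in $O(\omega)$ is that of (R3), and it fails at a given site only if one particular clause of $\mathrm{Ts}_N$ is false. By Lemma 5(ii), each instance of (2) therefore becomes a formula of bounded size that is a tautology or follows from a single clause of $\mathrm{Ts}_N$.

Thus every substituted initial clause has a Frege derivation of bounded size from $\mathrm{Ts}_N$. Every later line is a disjunction of $2^{O(n)}$ formulas of bounded size. Each resolution step becomes a cut together with $2^{O(n)}$ structural steps. We obtain a Frege refutation of $\mathrm{Ts}_N$ of bounded depth and size $\ell\cdot2^{O(n)}$. Håstad's theorem gives $\ell\ge2^{N^\delta-O(n)}$. Since $N=2^{\Omega(n)}$, the claim follows. □

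## 7. A Discussion about the Scope of the Bounds

For the pairs constructed here, $\mathcal G\cup\mathcal H$ already satisfies (2), by Lemma 2(iii). It is thus a compositional graphoid with graphs $G$ and $H$. The difficulty appears only when weak transitivity is imposed, and this is the axiom on which the unique-path criteria of [4–6] rest.

A couple is forced, in our sense, when all gaussoids with the given graphs agree on it. This is the setting of [6, Theorem 4 and Corollary 1]. Theorem 3 gives no lower bound for the different problem that quantifies only over Gaussian distributions. That problem is expressible in the universal theory of the reals and can be solved in polynomial space [17]. Hence, unless PSPACE equals NEXP, replacing Gaussian distributions by their axioms makes the problem harder. In particular, the dependence in Theorem 4 can be verified for all Gaussians with those graphs in time $2^{n^{O(1)}}$, although its resolution proofs from the axioms are doubly exponential.

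Finally, equality in (1) is impossible for our hard pairs, because every link forces an additional couple. We do not know whether the bounds persist for the graphs of distributions that attain equality, called CC-faithful in [6].

## 8. Conclusions

One graph determines its forced elementary dependencies through a condition on paths. Two graphs on $n$ vertices can encode Boolean formulas of size $2^{\Omega(n)}$, even when they come from a regular Gaussian distribution. Consequently, no criterion that is checkable in polynomial time, with or without a witness of polynomial size, is both sound and complete for gaussoids. Resolution from the axioms is complete, but its worst-case proof length is $2^{2^{\Theta(n)}}$.

## 9. Notations

- $u\perp_Rw$: the couple $(uw\mid R\setminus uw)$ belongs to the relation.
- $F_u(R)$: the set of $w$ with $u\perp_Rw$.
- $\mathcal G,\mathcal H$: the relations $\mathbf s(G)$ and $\mathcal T(\mathbf s(H))$.
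- $\mathrm{Ga}(G,H)$: the gaussoids with concentration graph $G$ and covariance graph $H$.
- $h_v$, $P_{v,i}$, $t_\tau$, $c_e$: a head, a twin pair, a test vertex and the gate of an edge.
- $\Lambda(v,\xi)$: the lock of a site.
- $\mathcal L_O$: the relation of the exact allocation $O$.

## References

1. Lněnička, R.; Matúš, F. On Gaussian conditional independence structures. *Kybernetika* **2007**, *43*, 327–342.
2. Lauritzen, S.L. *Graphical Models*; Oxford University Press: New York, NY, USA, 1996.
3. Kauermann, G. On a dualization of graphical Gaussian models. *Scand. J. Stat.* **1996**, *23*, 105–116.
4. Peña, J.M.; Nilsson, R.; Björkegren, J.; Tegnér, J. An algorithm for reading dependencies from the minimal undirected independence map of a graphoid that satisfies weak transitivity. *J. Mach. Learn. Res.* **2009**, *10*, 1071–1094.
5. Peña, J.M. Reading dependencies from covariance graphs. *Int. J. Approx. Reason.* **2013**, *54*, 216–227.
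6. Malouche, D. Describing conditional independence statements using undirected graphs. *Axioms* **2023**, *12*, 1109.
7. Boege, T.; Kahle, T.; Kretschmer, A.; Röttger, F. The geometry of Gaussian double Markovian distributions. *arXiv* **2021**, arXiv:2107.00134.
8. Matúš, F. Lengths of semigraphoid inferences. *Ann. Math. Artif. Intell.* **2002**, *35*, 287–294.
9. Boege, T.; D'Alì, A.; Kahle, T.; Sturmfels, B. The geometry of gaussoids. *Found. Comput. Math.* **2019**, *19*, 775–812.
10. Li, C.T. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inf. Theory* **2023**, *69*, 3493–3510.
11. Makowski, M. On the complexity of the conditional independence implication problem with bounded cardinalities. *arXiv* **2024**, arXiv:2408.02550.
12. Boege, T. The Gaussian Conditional Independence Inference Problem. Ph.D. Thesis, Otto-von-Guericke-Universität Magdeburg, Magdeburg, Germany, 2022.
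13. Papadimitriou, C.H.; Yannakakis, M. A note on succinct representations of graphs. *Inf. Control* **1986**, *71*, 181–185.
14. Håstad, J. On small-depth Frege proofs for Tseitin for grids. *J. ACM* **2020**, *68*, Article 1.
15. Seiferas, J.I.; Fischer, M.J.; Meyer, A.R. Separating nondeterministic time complexity classes. *J. ACM* **1978**, *25*, 146–167.
16. Håstad, J.; Risse, K. On bounded depth proofs for Tseitin formulas on the grid; revisited. *arXiv* **2022**, arXiv:2209.05839.
17. Canny, J. Some algebraic and geometric computations in PSPACE. In Proceedings of the 20th ACM Symposium on Theory of Computing, 1988; pp. 460–467.
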